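\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Xcal}{{\cal X}}
\newcommand{\Ycal}{{\cal Y}}
\newcommand{\Zcal}{{\cal Z}}
\newcommand{\Acal}{{\cal A}}
\newcommand{\Ccal}{{\cal C}}
\newcommand{\Pcal}{{\cal P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IB}{\mathrm{IB}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}[1][]{\noindent{\bf {\em Proof#1}:} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Randomized Polynomial-Time Approximation Scheme\\ for the Wyner-Ahlswede-K\"{o}rner Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

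\begin{document}
\maketitle

\begin{abstract}
For every fixed $\eps>0$, the Wyner-Ahlswede-K\"{o}rner region of any finite source with rational probabilities is approximated within a factor $1+\eps$ in each rate, in randomized time polynomial in the length of the probability table. The exponent depends on $\eps$ alone, whereas earlier schemes take time exponential in an alphabet size. The same guarantee holds for the information bottleneck, written as a tradeoff between $I(X;Z)$ and $I(X;Y|Z)$. For fixed $\eps$, the method also yields the bottleneck function at rate $\rho$ within additive error $\eps(1+\rho)$, and the strong data processing constant within additive error $\eps$, in deterministic quasi-polynomial time. The main steps are the generation of a small dictionary of decoders by Bayesian updates, a comparison of input and output divergences along a chain of refinements, and repeated doubling and sparsification of the channel.
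\end{abstract}

\section{Introduction}

A single-letter description replaces a coding problem by an optimization over auxiliary variables, and it remains to carry out that optimization. The difficulty appears already in the Wyner-Ahlswede-K\"{o}rner problem \cite{Wyner,AhlKor}, where a source $Y$ is recovered losslessly with the aid of a helper who observes $X$. The region is swept out by the pairs $(H(Y|Z),I(X;Z))$, and minimizing a weighted sum of these rates over the test channel from $X$ to $Z$ is a nonconvex problem. The same optimization was studied by Witsenhausen and Wyner \cite{WW}, and is widely used under the name of information bottleneck \cite{TPB}. Its slope at zero rate is the strong data processing constant \cite{AG,AGKN}. In this paper, we ask whether the region can be evaluated, with guaranteed accuracy, in time polynomial in the alphabet sizes.

Existing guarantees rest on bounding the auxiliary alphabet and then searching. Gu and Effros \cite{GuEffros} showed that $|\Zcal|\le|\Xcal|$ suffices for weighted sums, and obtained a $(1+\eps)$-approximation by linear programming over a grid of conditional distributions. Gu, Jana and Effros \cite{GJE} treated lossy problems in the same way. With such computations in view, Jana \cite{Jana} established the alphabet bound for all canonical inner bounds. The grid, however, has size exponential in the alphabet size. The reduction of Hirche and Winter \cite{HW} removes the dependence on $|\Xcal|$, but leaves an alphabet exponential in $|\Ycal|$. Alternating minimization \cite{TPB} is fast, and has no global guarantee. In the other direction, Bruno and Vaccaro \cite{BV} recently proved that the bottleneck function and its Lagrangian are NP-hard to compute within an inverse polynomial additive error. These results leave open the complexity of any fixed relative accuracy.

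We show that fixed relative accuracy is attainable in randomized polynomial time. The guarantee holds for each rate separately, along the whole boundary, and for every finite source with rational probabilities. In particular, it is not an additive error of order $\eps\log|\Xcal|$, and it remains meaningful when one rate is far smaller than the other. For the relevance $I(Y;Z)$ at a prescribed rate, we obtain a factor $1-\eps$ in polynomial time when the rate is at least a fixed fraction of $H(X)$. For lower rates, and for the strong data processing constant, we obtain additive guarantees in deterministic quasi-polynomial time. The exponents grow rapidly with $1/\eps$, so the algorithms are not meant for practical use. Also, we do not treat canonical bounds with decoder side information, distortion constraints, or several auxiliary variables.

Our method replaces the grid by a small dictionary of decoders. Once a dictionary is fixed, the problem is a convex rate-distortion problem \cite{Blahut,Csiszar}, and the work lies in proving that a small dictionary suffices. Several ingredients have precedents. Candidates generated from a few sample points are used for Euclidean clustering in \cite{IKI}, and for dense subgraphs in the log-density method of \cite{BCCFV}, which suggested our approach. Improving a simple model of an unknown distribution until a potential stalls is familiar from \cite{TTV} and from correlation rounding \cite{BKS}. Our update is Jeffrey's rule \cite{Jeffrey}, and our ordering of refinements by slope imitates the Harder-Narasimhan filtration \cite{HN}. The appendices use sensitivity sampling \cite{LS}, and the idea of tightening a defective entropy inequality \cite{Rothaus}. The central new step is in Lemmas \ref{le:chain} and \ref{le:core}: near an optimum, the error of a model that cannot be improved by a few updates must contract through the channel by essentially the Lagrange multiplier.

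\section{Canonical Inner Bound with One Helper}
\label{sec:CIB}

Let $X$ have a strictly positive distribution $p$ on an alphabet $\Xcal$ of size $N\ge2$, and let $Y$ be obtained from $X$ through a finite channel $W$ with rows $W_x$. An {\em auxiliary variable} is a finite-valued $Z$ such that $Z\rightarrow X\rightarrow Y$ is a Markov chain. It is specified by its test channel $q(z|x)$. When two auxiliary variables are time-shared, the independent coin that selects between them is included in the result.

Logarithms are natural, and $e_x$ is the point mass at $x$. For a distribution $Q$ on $\Xcal$, we write $QW$ for the output distribution and $I(Q,W)$ for the mutual information. For every distribution $T$ on $\Ycal$,
\begin{equation}
\label{eq:golden}
\sum_x Q(x)D(W_x\|T)=I(Q,W)+D(QW\|T).
\end{equation}
All inputs to an algorithm, including weights and accuracy parameters, are rational numbers, and $n$ denotes their total binary length. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

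\begin{definition}
The region $\Acal^*$ consists of all $(R_1,R_2)$ such that $R_1\ge H(Y|Z)$ and $R_2\ge I(X;Z)$ for some auxiliary variable $Z$. The bottleneck function and the strong data processing constant are, respectively,
$$\IB(\rho)=\max\{I(Y;Z):I(X;Z)\le\rho\},\qquad s^*=\sup_{Q\ne p}\frac{D(QW\|pW)}{D(Q\|p)}.$$
\end{definition}

The region $\Acal^*$ is the canonical inner bound of \cite{Jana} for one lossless source and one helper, and it equals the achievable region \cite{Wyner,AhlKor}. Note that
\begin{equation}
\label{eq:forms}
H(Y|Z)=H(Y|X)+I(X;Y|Z),\qquad I(Y;Z)=I(X;Y)-I(X;Y|Z).
\end{equation}

\begin{theorem}
\label{th:main}
There is a randomized algorithm which, given $p$, $W$ and $0<\gamma\le\eps\le1/2$, runs in time $n^C$ with $\log C=O(\eps^{-1}\log^2(1/\gamma))$, and outputs a list of auxiliary variables, each with $|\Zcal|\le|\Xcal|$. With probability at least $1-2^{-n}$, the list has the following property. For every auxiliary variable $Z^*$, some time-sharing $Z$ of two listed variables satisfies
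$$I(X;Z)\le(1+\eps)I(X;Z^*),\qquad I(X;Y|Z)\le(1+\gamma)I(X;Y|Z^*).$$
\end{theorem}

\begin{corollary}
\label{cor:main}
Suppose the list has the property in Theorem \ref{th:main}.
\begin{enumerate}
\item The convex hull $\hat\Acal$ of the orthants with corners $(H(Y|Z),I(X;Z))$, $Z$ in the list, satisfies $(1+\eps)\Acal^*\subseteq\hat\Acal\subseteq\Acal^*$.
\item For every $\rho\ge(\gamma/\eps)H(X)$, some time-sharing $Z$ of two listed variables has $I(X;Z)\le\rho$ and $I(Y;Z)\ge(1-2\eps)\IB(\rho)$.
\end{enumerate}
\end{corollary}

\begin{remark}
With $\gamma=\eps$ fixed, the first part is a polynomial-time approximation scheme for $\Acal^*$. By \cite{BV}, the time in Theorem \ref{th:main} cannot be made polynomial in $1/\eps$ and $1/\gamma$ as well, unless ${\rm NP}\subseteq{\rm BPP}$. The second part covers all rates of at least one bit in time $\exp\exp O_\eps((\log\log n)^2)$.
\end{remark}

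\begin{theorem}
\label{th:low}
For every fixed $\eps>0$, the following can be computed from $p$ and $W$ deterministically in time $\exp((\log n)^{O_\eps(1)})$:
\begin{enumerate}
\item a list of auxiliary variables such that, for every $\rho\ge0$, some time-sharing $Z$ of two of them has $I(X;Z)\le\rho$ and $I(Y;Z)\ge\IB(\rho)-\eps(1+\rho)$;
\item a number that differs from $s^*$ by at most $\eps$.
\end{enumerate}
\end{theorem}

We shall work with the linear combinations
$$J_\lambda(Z)=\lambda I(X;Z)+I(X;Y|Z),\qquad J^*(\lambda)=\min_ZJ_\lambda(Z).$$
Since $I(X;Z)+I(X;Y|Z)\ge I(X;Y)$, a constant $Z$ is optimal for $\lambda\ge1$. It is also optimal when $X$ and $Y$ are independent, a case that we set aside. Pinsker's inequality then gives $I(X;Y)\ge2^{-O(n)}$, so that, for an input weight $0<\lambda\le1$,
\begin{equation}
\label{eq:floor}
J^*(\lambda)\ge\lambda I(X;Y)\ge2^{-O(n)}.
\end{equation}
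Thus sufficiently small numerical errors can be absorbed in relative errors.

In Sec.~\ref{sec:geom}, we attach a model to each posterior distribution of $X$, and study how the errors of these models change under refinement. In Sec.~\ref{sec:dict}, we deduce that a small dictionary of models is nearly optimal. Sec.~\ref{sec:linear} turns this into an algorithm, removes the dependence of its exponent on $\lambda$, and proves Theorem \ref{th:main}. Theorem \ref{th:low} is proved in Sec.~\ref{sec:low}.

\section{Geometry of Refinements}
\label{sec:geom}

\subsection{Posteriors and Models}

An auxiliary variable can be described by its probabilities $\pi_z$ and the posteriors $Q_z$ of $X$, subject to $\sum_z\pi_zQ_z=p$. We first record the alphabet bound of \cite{GuEffros,Jana} in algorithmic form.

\begin{lemma}
\label{le:alph}
Given $p$, $W$, $\lambda\le1$, $0<\xi\le1/2$ and a rational test channel, one can find in polynomial time a test channel with at most $N$ outputs, whose entries have $O(\log(N/\xi))$ bits, and whose cost $J_\lambda$ is larger by at most $\xi$.
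\end{lemma}

\pf Keep the posteriors fixed, and vary $\pi\ge0$ subject to the $N$ equations $\sum_z\pi_zQ_z=p$. The cost $\sum_z\pi_z[\lambda D(Q_z\|p)+I(Q_z,W)]$ is linear in $\pi$. Approximate its coefficients within $\xi/4$, and find a basic optimal solution. It has at most $N$ nonzero entries. Finally, round the resulting test channel. Moving each row by $t$ in total variation changes $I(X;Z)$ and $I(Y;Z)$ by $O(t\log(N/t))$. \epf

For the rest of this section, fix any distribution $\bar p$ on $\Xcal$. It will be $p$, except in Sec.~\ref{sec:low}.

\begin{definition}
A {\em state} over $\bar p$ is a finite family $\sigma=(\pi_z,Q_z,P_z)_{z\in\Zcal}$, where $\pi_z>0$, and $Q_z,P_z$ are distributions on $\Xcal$ with $\sum_z\pi_zQ_z=\bar p$ and $D(Q_z\|P_z)<\infty$. We call $P_z$ the {\em model} of $Q_z$, and define
\begin{align*}
R(\sigma)&=\sum_z\pi_zD(Q_z\|\bar p),& G(\sigma)&=\sum_z\pi_zI(Q_z,W),\\
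\Delta(\sigma)&=\sum_z\pi_zD(Q_z\|P_z),&\Gamma(\sigma)&=\sum_z\pi_zD(Q_zW\|P_zW).
\end{align*}
A state $\tau=(\pi'_u,Q'_u,P'_u)$ {\em refines} $\sigma$ if it is equipped with a parent map $u\mapsto z(u)$ such that $\sum_{u:z(u)=z}\pi'_uQ'_u=\pi_zQ_z$ for every $z$.
\end{definition}

Thus $R=I(X;Z)$ and $G=I(X;Y|Z)$, while $\Delta$ and $\Gamma$ measure the errors of the models at the input and the output. States occur only in the analysis. The algorithm generates models without knowing the posteriors they stand for. If $\tau$ refines $\sigma$, the chain rule gives
\begin{equation}
\label{eq:incr}
R(\tau)-R(\sigma)=\sum_u\pi'_uD(Q'_u\|Q_{z(u)}),\quad
G(\sigma)-G(\tau)=\sum_u\pi'_uD(Q'_uW\|Q_{z(u)}W).
\end{equation}
In particular, refinement never lowers $R$ and never raises $G$.

\subsection{Transfer from Output to Input}

For a distribution $P$ on $\Xcal$, let $P(x|y)=P(x)W(y|x)/PW(y)$, with $P(\cdot|y)=P$ when $PW(y)=0$. Define
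$$(P*P')(x)=\sum_yP'W(y)\,P(x|y).$$
This operation is affine in $P'$, and $P*P=P$. Consequently, if $\tau$ refines $\sigma$, then the family
$$\sigma*\tau=\left(\pi'_u,\;Q_{z(u)}*Q'_u,\;P_{z(u)}*P'_u\right)_u$$
satisfies the refinement condition for $\sigma$ with the same parent map. The next lemma shows that any improvement made by $\tau$ at the output is made by $\sigma*\tau$ at the input.

\begin{lemma}
\label{le:transfer}
If $\tau$ refines $\sigma$, then $\sigma*\tau$ is a state, and for every $c\ge0$,
$$(\Delta+cR)(\sigma*\tau)-(\Delta+cR)(\sigma)\le(\Gamma-cG)(\tau)-(\Gamma-cG)(\sigma).$$
\end{lemma}

\pf Apply data processing and the chain rule to the joint distributions $Q'W(y)Q(x|y)$ and $P'W(y)P(x|y)$. This gives
\begin{equation}
\label{eq:jeff}
D(Q*Q'\|P*P')\le D(Q'W\|P'W)+\sum_yQ'W(y)\,D(Q(\cdot|y)\|P(\cdot|y)).
\end{equation}
Take $(Q,Q',P,P')=(Q_{z(u)},Q'_u,P_{z(u)},P'_u)$, and average over $u$. By the refinement condition and the chain rule, the last term averages to
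$$\sum_z\pi_z\sum_yQ_zW(y)\,D(Q_z(\cdot|y)\|P_z(\cdot|y))=\Delta(\sigma)-\Gamma(\sigma).$$
Hence $\Delta(\sigma*\tau)-\Delta(\sigma)\le\Gamma(\tau)-\Gamma(\sigma)$, and in particular $\Delta(\sigma*\tau)$ is finite. Next, (\ref{eq:jeff}) with $P=P'=Q$ reads $D(Q*Q'\|Q)\le D(Q'W\|QW)$. By (\ref{eq:incr}), this gives $R(\sigma*\tau)-R(\sigma)\le G(\sigma)-G(\tau)$. Adding $c$ times the second bound to the first proves the lemma. \epf

\subsection{Chains of Refinements}

A {\em program} of length $h$ from $P$ is a sequence $P^{(0)}=P,P^{(1)},\ldots,P^{(h)}$ in which each $P^{(l)}$, $l\ge1$, is either a point mass or equals $P^{(a)}*P^{(b)}$ for some $a,b<l$. Let $\Ccal_h(P)$ be the set of possible last terms. Since $P*P=P$, these sets contain $P$ and increase with $h$. Also,
\begin{equation}
\label{eq:count}
|\Ccal_h(P)|\le(N+h^2)^h.
\end{equation}
We say that $\tau$ is {\em reachable} from $\sigma$ in $h$ steps if it refines $\sigma$ and $P'_u\in\Ccal_h(P_{z(u)})$ for all $u$. In that case $\sigma*\tau$ is reachable from $\sigma$ in $h+1$ steps. Step counts add when refinements are composed.

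\begin{lemma}
\label{le:chain}
Let $k\ge0$ and $m\ge1$ be integers, let $c_1,\ldots,c_k,\eta\ge0$, and let $\sigma_0$ be a state with $\Delta(\sigma_0)\le m\eta$. Write $h(k,m)=2\binom{m+k-1}{k}$. Then there are states $\sigma_1,\ldots,\sigma_{k+1}$, each refining its predecessor and each reachable from $\sigma_0$ in $h(k,m)-1$ steps, such that $\Gamma(\sigma_{k+1})=G(\sigma_{k+1})=0$ and, for $1\le j\le k$,
\begin{align}
\label{eq:a}
(\Delta+c_jR)(\sigma_j)&\le(\Delta+c_jR)(\sigma_{j-1}),\\
\label{eq:b}
(\Gamma-c_jG)(\sigma_j)&\le(\Gamma-c_jG)(\sigma_{j+1})+\eta.
\end{align}
\end{lemma}

\pf We use induction on $k$. For $k=0$, let $\sigma_1$ reveal $X$. Its symbols are the pairs $(z,x)$ of positive weight $\pi_zQ_z(x)$, with posterior and model both equal to $e_x$. This takes one step.

For $k\ge1$, put $\tau_0=\sigma_0$. Suppose we have $\tau_l$, where $l\le m-1$ and $\Delta(\tau_l)\le(m-l)\eta$. Set $\sigma_1=\tau_l$ tentatively. Apply the induction hypothesis to $\tau_l$, with $m-l$ in place of $m$ and with slopes $c_2,\ldots,c_k$, and call the resulting states $\sigma_2,\ldots,\sigma_{k+1}$. Then (\ref{eq:a}) and (\ref{eq:b}) hold for $j\ge2$. If (\ref{eq:b}) holds for $j=1$, stop.

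Otherwise, set $\tau_{l+1}=\tau_l*\sigma_2$. By Lemma \ref{le:transfer},
\begin{equation}
\label{eq:drop}
(\Delta+c_1R)(\tau_{l+1})<(\Delta+c_1R)(\tau_l)-\eta.
\end{equation}
Since $R(\tau_{l+1})\ge R(\tau_l)$, we obtain $0\le\Delta(\tau_{l+1})<(m-l-1)\eta$. Hence $l+1\le m-1$, and we can repeat the construction with $\tau_{l+1}$.

The procedure therefore stops at some $l\le m-1$. At that point (\ref{eq:a}) holds for $j=1$ by (\ref{eq:drop}). Passing from $\tau_l$ to $\tau_{l+1}$ takes $h(k-1,m-l)$ steps, and the final application of the hypothesis takes one step fewer than such a passage. The total is at most $\sum_{l=0}^{m-1}h(k-1,m-l)-1=h(k,m)-1$. \epf

\section{Dictionaries of Models}
\label{sec:dict}

Fix $0<\gamma\le\eps\le1/2$ and $0<\lambda\le1$. Put $c_j=\eps^{-1}(1+\eps/2)^{-j}$ for $j\ge0$, let $k$ be the least integer with $c_k\le\gamma/4$, and set
\begin{equation}
\label{eq:param}
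m=\left\lceil\frac{2(k+3)}{\eps\lambda}\right\rceil,\qquad h=h(k,m),\qquad
r=\left\lceil\frac{4(k+3)}{\eps\lambda\gamma}\right\rceil.
\end{equation}
For a state $\sigma$ and a distribution $P$, define
$$F(\sigma)=\lambda R(\sigma)+G(\sigma)+\eps\lambda\Delta(\sigma),\qquad
K_P(x)=\exp\left(-D(W_x\|PW)/\lambda\right).$$
In the following lemma, the functions $w_i$ will be dual solutions of rate-distortion problems.

\begin{lemma}
\label{le:core}
Let $\Pcal_0,\ldots,\Pcal_r$ be sets of distributions on $\Xcal$, and let $w_0,\ldots,w_{r-1}$ be positive functions on $\Xcal$. Suppose that, for every $i<r$ and $P\in\Pcal_i$, the set $\Pcal_{i+1}$ contains $\Ccal_h(P)$ as well as a distribution $\hat P$ with $\hat P\ge w_iK_P$ pointwise. Then, for every $\bar p$ and every state $\sigma^*$ over $\bar p$ with models in $\Pcal_0$,
$$\min_{i<r}\;\lambda\sum_x\bar p(x)\log\frac{w_i(x)}{\bar p(x)}\le(1+\gamma/2)F(\sigma^*).$$
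\end{lemma}

\pf Write $F^*=F(\sigma^*)$, and let $v_i$ be the $i$th term of the minimum. Start from $\sigma^*$. For $i=0,1,\ldots$, replace the current state, as long as possible, by one with models in $\Pcal_{i+1}$ that lowers $F$ by more than $F^*/r$. As $F\ge0$, this cannot succeed $r$ times. So there are $i<r$ and a state $\sigma_0$ with models in $\Pcal_i$ such that $F(\sigma_0)\le F^*$, and no replacement is possible. With
$$\eta=\frac{\Delta(\sigma_0)}{m}+\frac{F^*}{r\eps\lambda},$$
we therefore have
\begin{equation}
\label{eq:stall}
F(\sigma_0)\le F(\tau)+\eps\lambda\eta\quad\mbox{for every state $\tau$ with models in $\Pcal_{i+1}$.}
\end{equation}
Take $\sigma_1,\ldots,\sigma_{k+1}$ from Lemma \ref{le:chain}, and write $R_j,G_j,\Delta_j,\Gamma_j$ for the values at $\sigma_j$. These states, and also $\sigma_0*\sigma_1$, have models in $\Pcal_{i+1}$. We use (\ref{eq:stall}) three times.

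First, take $\tau=\sigma_0*\sigma_1$. Since $G(\tau)\le G_0$ and $c_0=1/\eps$, division by $\eps\lambda$ gives
$$(\Delta+c_0R)(\sigma_0)\le(\Delta+c_0R)(\tau)+\eta.$$
By Lemma \ref{le:transfer}, (\ref{eq:b}) holds for $j=0$ too. Summing (\ref{eq:b}) over $0\le j\le k$, we obtain
\begin{equation}
\label{eq:sumb}
\Gamma_0\le\sum_{j=0}^{k-1}c_j(G_j-G_{j+1})+c_kG_k+(k+1)\eta.
\end{equation}

Second, take $\tau=\sigma_j$ with $1\le j\le k$. By (\ref{eq:a}) and the monotonicity of $R$, we have $\Delta_j\le\Delta_0$. Hence (\ref{eq:stall}) gives
$$a_j:=G_0-G_j-\lambda(R_j-R_0)\le\eps\lambda\eta.$$
With $a_0=0$, summation by parts yields
$$\sum_{j=0}^{k-1}c_j(a_{j+1}-a_j)=\sum_{j=1}^{k-1}(c_{j-1}-c_j)a_j+c_{k-1}a_k\le c_0\eps\lambda\eta\le\eta.$$
Also, (\ref{eq:a}) gives $c_j(R_{j+1}-R_j)\le(1+\eps/2)(\Delta_j-\Delta_{j+1})$ for $j<k$. Therefore
$$\sum_{j=0}^{k-1}c_j(G_j-G_{j+1})\le\lambda\sum_{j=0}^{k-1}c_j(R_{j+1}-R_j)+\eta\le(1+\eps/2)\lambda\Delta_0+\eta.$$
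Substituting in (\ref{eq:sumb}), and using $G_k\le G_0$, we arrive at the contraction property
\begin{equation}
\label{eq:contract}
\Gamma_0\le(1+\eps/2)\lambda\Delta_0+(\gamma/4)G_0+(k+2)\eta.
\end{equation}

Third, let $\tau$ be $\sigma_0$ with each model $P_z$ replaced by $\hat P_z$. By the hypothesis on $\hat P_z$ and (\ref{eq:golden}),
$$\lambda D(Q_z\|\hat P_z)\le\lambda D(Q_z\|\bar p)-\lambda\sum_xQ_z(x)\log\frac{w_i(x)}{\bar p(x)}+I(Q_z,W)+D(Q_zW\|P_zW).$$
Averaging gives $\lambda\Delta(\tau)\le\lambda R_0-v_i+G_0+\Gamma_0$. On the other hand, $R$ and $G$ are unchanged, so (\ref{eq:stall}) gives $\Delta(\tau)\ge\Delta_0-\eta$. Together with (\ref{eq:contract}), these imply
$$v_i\le\lambda R_0+G_0+(\eps/2)\lambda\Delta_0+(\gamma/4)G_0+(k+3)\eta.$$
By (\ref{eq:param}), $(k+3)\eta\le(\eps/2)\lambda\Delta_0+(\gamma/4)F^*$. Since $G_0\le F(\sigma_0)\le F^*$, we conclude that $v_i\le(1+\gamma/2)F^*$. \epf

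\section{Minimization of Linear Combinations}
\label{sec:linear}

\subsection{Weights Bounded Away from Zero}

\begin{lemma}
\label{le:det}
Given $p$, $W$, $0<\lambda\le1$ and $0<\gamma\le\eps\le1/2$, one can deterministically find an auxiliary variable $Z$ with $|\Zcal|\le N$ and
\begin{equation}
\label{eq:goal}
J_\lambda(Z)\le(1+\gamma)J^*((1+\eps)\lambda)
\end{equation}
in time $n^C$, where $\log C=O\left(\eps^{-1}\log\frac1\gamma\log\frac1{\eps\lambda}\right)$.
\end{lemma}

\pf We describe the algorithm in exact arithmetic first. For a finite set $\Pcal$ that contains all point masses, rate-distortion duality \cite{Csiszar} states that
\begin{equation}
\label{eq:dual}
v(\Pcal):=\min_\nu\;-\lambda\sum_xp(x)\log K_\nu(x)=\max_w\;\lambda\sum_xp(x)\log\frac{w(x)}{p(x)}.
\end{equation}
Here $\nu$ is a distribution on $\Pcal$, $K_\nu=\sum_P\nu_PK_P$, and $w>0$ is subject to $\sum_xw(x)K_P(x)\le1$ for all $P\in\Pcal$. Indeed, Jensen's inequality shows that the maximum is at most the minimum, and the optimality conditions for $\nu$ say that $w=p/K_\nu$ is feasible. Since $K_{e_x}(x)=1$ and $K_P\le1$, this solution has $p\le w\le1$ and $K_\nu\ge p$.

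Given $\nu$, let $Z$ take the value $P\in\Pcal$ with probability $q(P|x)=\nu_PK_P(x)/K_\nu(x)$. By (\ref{eq:golden}), $I(X;Z)\le\sum_xp(x)D(q(\cdot|x)\|\nu)$ and $I(X;Y|Z)\le\E\,D(W_X\|ZW)$. Hence
\begin{equation}
\label{eq:primal}
J_\lambda(Z)\le-\lambda\sum_xp(x)\log K_\nu(x).
\end{equation}

Now let $\Pcal_0$ consist of $p$ and the point masses. For $i=0,\ldots,r-1$, let $w_i$ be optimal in (\ref{eq:dual}) for $\Pcal_i$. For $P\in\Pcal_i$, let $\hat P$ be the normalization of $w_iK_P$. This function is positive on the support of $P$, and its sum is at most one, so $\hat P\ge w_iK_P$. Put
\begin{equation}
\label{eq:grow}
\Pcal_{i+1}=\bigcup_{P\in\Pcal_i}\left(\Ccal_h(P)\cup\{\hat P\}\right).
\end{equation}
At the end, form $Z$ from an optimal $\nu$ for $\Pcal_r$, and reduce its alphabet by Lemma \ref{le:alph}.

To bound the cost, let $\sigma^*$ have the weights and posteriors of a minimizer of $J_{(1+\eps)\lambda}$, and let all its models equal $p$. Then $\Delta(\sigma^*)=R(\sigma^*)$, so $F(\sigma^*)=J^*((1+\eps)\lambda)$. The sets $\Pcal_i$ increase. Thus, before the alphabet is reduced, (\ref{eq:primal}) and Lemma \ref{le:core} give
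$$J_\lambda(Z)\le v(\Pcal_r)\le\min_{i<r}v(\Pcal_i)\le(1+\gamma/2)J^*((1+\eps)\lambda).$$

For finite precision, replace each $K_P$ by a rational function $\tilde K_P$ with $K_P\le\tilde K_P\le\min\{1,e^\xi K_P\}$. Restrict the two programs in (\ref{eq:dual}) to $\tilde K_\nu\ge p/2$ and $w\ge p/2$, which preserves their optima. They are then convex programs over rational polytopes with Lipschitz objectives. The ellipsoid method \cite{GLS} finds feasible $\xi$-optimal points in time polynomial in their length and $\log(1/\xi)$. Round $w_i$ down to $O(n+\log(1/\xi))$ bits per entry, and normalize $w_i\tilde K_P$ to obtain $\hat P$. The hypotheses of Lemma \ref{le:core} still hold exactly, and the final bound increases by $O(\xi)$. By (\ref{eq:floor}), a choice $\xi=2^{-O(n)}$ gives (\ref{eq:goal}).

It remains to bound the time. By (\ref{eq:count}), $|\Pcal_r|\le(N+1)(N+h^2+1)^{rh}$. Each model results from at most $rh$ operations, and each operation multiplies the binary length by at most $(n/\lambda)^{O(1)}$. So the time is $n^C$ with $C=O(rh\log(h/\lambda))$. Finally, $k=O(\eps^{-1}\log(1/\gamma))$ and $h\le2(e(m+k)/k)^k=(\eps\lambda)^{-O(k)}$. \epf

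\subsection{Arbitrary Weights}

The exponent in Lemma \ref{le:det} is unbounded as $\lambda\to0$, and a relative guarantee for each rate requires exponentially small weights. We shall show that using the channel twice, while doubling $\lambda$, changes the normalized optimum by a factor of at most $1+\lambda$. To iterate this step, we need to control the output alphabet.

\begin{lemma}
\label{le:sparse}
Given a rational channel $V$ on $\Xcal$ and $0<\delta,\xi\le1/2$, a randomized algorithm finds a rational channel $\tilde V$ such that, with probability at least $1-\xi$,
$$|I(Q,\tilde V)-I(Q,V)|\le\delta I(Q,V)+\xi\quad\mbox{for every distribution $Q$ on $\Xcal$.}$$
The length of $\tilde V$ is polynomial in $N$, $1/\delta$ and $\log(1/\xi)$. The time is polynomial in these quantities and the length of the input.
\end{lemma}

The proof samples the columns of $V$, and is deferred to Appendix \ref{sec:sparse}.

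\begin{lemma}
\label{le:rand}
For the inputs of Lemma \ref{le:det}, a randomized algorithm finds $Z$ with $|\Zcal|\le N$ that satisfies (\ref{eq:goal}) with probability at least $1-2^{-n}$. Its time is $n^C$ with $\log C=O(\eps^{-1}\log^2(1/\gamma))$, whatever the value of $\lambda$.
\end{lemma}

\pf If $\lambda\ge\gamma$, use Lemma \ref{le:det}. Otherwise, put $\lambda_i=2^i\lambda$, and let $d\le n$ be the least integer with $\lambda_d\ge\gamma$. Then $\sum_{i<d}\lambda_i<\lambda_d<2\gamma\le1$. Set $V_0=W$. Let $V_i^{(2)}$ be the channel that produces two conditionally independent outputs $Y',Y''$ of $V_i$. Obtain $V_{i+1}$ from $V_i^{(2)}$ by Lemma \ref{le:sparse}, with $\delta=\gamma/d$ and with $\xi$ chosen below. Assume that all $d$ applications succeed.

Write $G^{(i)}(Z)=\sum_z\pi_zI(Q_z,V_i)$, and define
$$J^{(i)}(Z)=\lambda_iI(X;Z)+G^{(i)}(Z),\qquad A_i=\min_Z\left[(1+\eps)\lambda_iI(X;Z)+G^{(i)}(Z)\right].$$
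Since $I(Q,V_i^{(2)})\le2I(Q,V_i)$, we have
\begin{equation}
\label{eq:up}
A_{i+1}\le2(1+\delta)A_i+\xi.
\end{equation}
Use Lemma \ref{le:det} to find $Z_d$ with $J^{(d)}(Z_d)\le(1+\gamma)A_d$.

Given $Z=Z_{i+1}$, let $Z'$ time-share equally between $Z$ and $(Z,Y')$, where $Y'$ is a fresh output of $V_i$. By the chain rule,
$$I(X;Z')=I(X;Z)+\tfrac12I(X;Y'|Z),\qquad G^{(i)}(Z')=\tfrac12I(X;Y',Y''|Z).$$
Consequently,
\begin{equation}
\label{eq:down}
2J^{(i)}(Z')\le\lambda_{i+1}I(X;Z)+(1+\lambda_i)I(X;Y',Y''|Z)\le\frac{1+\lambda_i}{1-\delta}\left(J^{(i+1)}(Z)+\xi\right).
\end{equation}
Obtain $Z_i$ from $Z'$ by Lemma \ref{le:alph}, at a further cost $\xi$. Iterating (\ref{eq:up}) and (\ref{eq:down}), we find
$$J^{(0)}(Z_0)\le(1+\gamma)\left(\frac{1+\delta}{1-\delta}\right)^d\prod_{i<d}(1+\lambda_i)\,A_0+O(\xi)\le(1+O(\gamma))A_0+O(\xi).$$
Here $A_0=J^*((1+\eps)\lambda)$. By (\ref{eq:floor}), we can choose $\xi=2^{-O(n)}$ with $\xi\le\gamma A_0$ and $d\xi\le2^{-n}$. Dividing $\gamma$ by a constant at the outset then gives (\ref{eq:goal}). Every $V_i$ and $Z_i$ has length $(n/\gamma)^{O(1)}$, and Lemma \ref{le:det} is called once, with a weight of at least $\gamma$. This gives the stated time. \epf

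\pf[s of Theorem \ref{th:main} and Corollary \ref{cor:main}] Let $Z^\circ$ be the row $W_X$, viewed as a function of $X$. Then $J_\lambda(Z^\circ)=\lambda H(Z^\circ)$, and $H(Z^\circ)\ge I(X;Y)\ge2^{-O(n)}$. We claim that, for some $\lambda_{\min}=2^{-O(n)}$,
$$J_\lambda(Z^\circ)\le(1+\gamma)J^*(\lambda),\qquad0<\lambda\le\lambda_{\min}.$$
Indeed, a minimizer $Z$ of $J_\lambda$ has $I(X;Y|Z)\le\lambda\log N$. Distinct rows of $W$ are at least $2^{-O(n)}$ apart in $\ell_1$. By the inequalities of Pinsker and Markov, the row nearest to $Q_ZW$ differs from $Z^\circ$ with probability at most $2^{O(n)}\lambda$. For $\lambda\le\lambda_{\min}$, Fano's inequality then gives $H(Z^\circ|Z)\le\gamma H(Z^\circ)/2$. Thus $I(X;Z)\ge H(Z^\circ)/(1+\gamma)$, which proves the claim.

Let the list consist of a constant, $Z^\circ$, and the outputs of Lemma \ref{le:rand} for the $O(n/\eps)$ weights $(1+\eps)^{-j}\in[\lambda_{\min},1]$. Pad the inputs so that the failure probabilities sum to at most $2^{-n}$. For $\lambda\in[\lambda_{\min},1]$, round $\lambda$ up to a listed weight. For other $\lambda$, use $Z^\circ$ or the constant. We obtain, for every $\lambda>0$ and every $Z^*$,
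$$\min_{Z\;\rm listed}J_\lambda(Z)\le\lambda(1+\eps)^3I(X;Z^*)+(1+\gamma)I(X;Y|Z^*).$$
Hence no line separates the point $((1+\eps)^3I(X;Z^*),(1+\gamma)I(X;Y|Z^*))$ from the convex hull of the orthants with corners $(I(X;Z),I(X;Y|Z))$, $Z$ listed. In the plane, a point of this hull dominates a convex combination of two corners. Dividing $\eps$ and $\gamma$ by $7$ at the outset proves Theorem \ref{th:main}.

The first part of Corollary \ref{cor:main} follows from (\ref{eq:forms}). For the second, let $Z^*$ time-share between a variable attaining $\IB(\rho)$, with probability $1/(1+\eps)$, and a constant. The theorem gives $Z$ with $I(X;Z)\le\rho$ and $I(Y;Z)\ge\IB(\rho)/(1+\eps)-\gamma I(X;Y)$. Finally, time-sharing between $X$ and a constant shows that $\IB(\rho)\ge(\gamma/\eps)I(X;Y)$. \epf

\section{Low Rates}
\label{sec:low}

For fixed $\eps$ and $\lambda$, the exponent in Lemma \ref{le:det} is polynomial in $1/\gamma$. So quasi-polynomial time allows $\gamma$ of order $1/\log N$, which makes the error $\gamma I(X;Y|Z)$ a small constant. For $s^*$, one more ingredient is needed, since its defining ratio may be approached at arbitrarily small divergences. Let
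$$\Theta(\lambda)=\max_Q\left[D(QW\|pW)-\lambda D(Q\|p)\right],$$
which vanishes exactly when $\lambda\ge s^*$.

\begin{lemma}
\label{le:tight}
Let $1/\eps\ge4$ be an integer, and let $\beta=\eps^{7+2/\eps^2}$. For all $p$, $W$ and $\lambda\ge0$, if $\Theta(\lambda)\le\beta$, then $s^*\le\lambda+O(\eps)$.
\end{lemma}

The point is that $\beta$ does not depend on the alphabets. The proof is in Appendix \ref{sec:tight}.

\medskip
\pf[ of Theorem \ref{th:low}] It suffices to attain both guarantees with $O(\eps)$ in place of $\eps$, where $1/\eps\ge4$ is an integer. Take $\beta$ as above, $\gamma=\beta/(4\lceil\log_2N\rceil)$, and the weights $\eps,2\eps,\ldots,1$. For each weight, the time in Lemma \ref{le:det} is $\exp((\log n)^{O_\eps(1)})$.

For the first part, list a constant and the outputs of Lemma \ref{le:det} at these weights. Round $\lambda\le1$ up to a listed weight, and use the constant for $\lambda>1$. Since $\gamma\log N\le\eps$, we have for every $\lambda>0$ and every $Z^*$
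$$\min_{Z\;\rm listed}J_\lambda(Z)\le\lambda I(X;Z^*)+\left[I(X;Y|Z^*)+4\eps I(X;Z^*)+\eps\right].$$
Let $Z^*$ attain $\IB(\rho)$, and conclude by separation as before.

For the second part, fix one of the weights $\lambda$, and put $a(x)=p(x)\exp(D(W_x\|pW)/\lambda)$. With $\xi=\beta/8$, choose a rational $\tilde a$ with $a\le\tilde a\le e^\xi a$, and take $\tilde K_P$ as in Lemma \ref{le:det}. Generate dictionaries by (\ref{eq:grow}) from the same $\Pcal_0$, but now with
$$\Lambda_i=\max_{P\in\Pcal_i}\sum_x\tilde a(x)\tilde K_P(x),\qquad w_i=\tilde a/\Lambda_i,$$
and with $\hat P$ the normalization of $\tilde a\tilde K_P$. The same time bound applies. We claim that
\begin{equation}
\label{eq:sandwich}
\Theta(\lambda+2\eps)-\beta/4\le\lambda\log\Lambda_r\le\Theta(\lambda)+\beta/4.
\end{equation}

For the upper bound, let $Q$ be the normalization of $aK_P$. Then
$$\lambda\log\sum_xa(x)K_P(x)=\sum_yQW(y)\log\frac{PW(y)}{pW(y)}-\lambda D(Q\|p)\le\Theta(\lambda),$$
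and rounding adds at most $2\xi$. For the lower bound, take any distribution $Q$. Apply Lemma \ref{le:core} with $\bar p=Q$, and with the one-symbol state whose posterior is $Q$ and whose model is $p$. Since $w_i\ge a/\Lambda_r$, identity (\ref{eq:golden}) gives
$$I(Q,W)+D(QW\|pW)-\lambda D(Q\|p)-\lambda\log\Lambda_r\le(1+\gamma/2)\left[I(Q,W)+\eps\lambda D(Q\|p)\right].$$
As $\gamma I(Q,W)\le\beta/4$, this proves (\ref{eq:sandwich}).

Estimate $\lambda\log\Lambda_r$ within $\beta/8$, and accept $\lambda$ if the estimate is at most $\beta/2$. By (\ref{eq:sandwich}), every weight $\lambda\ge s^*$ is accepted. Conversely, an accepted weight has $\Theta(\lambda+2\eps)\le\beta$, so $s^*\le\lambda+O(\eps)$ by Lemma \ref{le:tight}. The least accepted weight is therefore within $O(\eps)$ of $s^*$. \epf

\appendix

\section{Proof of Lemma \ref{le:sparse}}
\label{sec:sparse}

For a nonnegative function $f$ on $\Xcal$, let $\Ent_Q(f)=\E_Q[f\log f]-\E_Q[f]\log\E_Q[f]$. This is homogeneous of degree one in $f$, and $I(Q,V)=\sum_y\Ent_Q(V(y|\cdot))$.

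\begin{lemma}
\label{le:entvar}
If $Q(x)\ge q_0>0$ for all $x$, then
$$\Var_Q(\sqrt f)\le\Ent_Q(f)\le(2+\log(1/q_0))\Var_Q(\sqrt f).$$
\end{lemma}

\pf For the lower bound, scale so that $\E_Qf=1$, and use $t\log t-t+1\ge(\sqrt t-1)^2$. For the upper bound, put $g=\sqrt f-\E_Q\sqrt f$. Rothaus's inequality \cite{Rothaus} states that $\Ent_Q(f)\le\Ent_Q(g^2)+2\E_Qg^2$. Since $g^2\le\E_Q[g^2]/q_0$, we have $\Ent_Q(g^2)\le\log(1/q_0)\E_Qg^2$. \epf

\pf[ of Lemma \ref{le:sparse}] It suffices to obtain errors $O(\delta)$ and $O(\xi)$ for $\delta\le1/4$.

We first reduce to finitely many distributions. For any channel, mixing $Q$ with the uniform distribution in proportion $t\le1/2$ changes the mutual information by $O(t\log(N/t))$. So it is enough to consider $Q\ge\zeta$, where $\log(1/\zeta)=O(\log(N/\xi))$. Let ${\cal N}$ be the set of normalizations of vectors whose entries are powers of $1+\delta$ in $[\zeta,1]$. Every $Q\ge\zeta$ is within a factor $1+\delta$, entrywise, of a member of ${\cal N}$. By the formula $I(Q,V)=\min_T\sum_xQ(x)D(V_x\|T)$, the two mutual informations are then within the same factor, for any channel. Hence it is enough to consider $Q\in{\cal N}$. Note that $\log|{\cal N}|$ is polynomial in $N$, $1/\delta$ and $\log(1/\xi)$.

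Next consider the following functions of $y$, for all $x$ and all unordered pairs $x\ne x'$:
$$V(y|x),\qquad|V(y|x)-V(y|x')|,\qquad t_{xx'}(y)=\frac{(V(y|x)-V(y|x'))^2}{V(y|x)+V(y|x')},$$
where $0/0=0$. Discard those that vanish identically, normalize the rest, and let $\omega$ be their average. There are at most $N^2$ of them, so each listed function $g$ satisfies $g(y)\le N^2\omega(y)\sum_{y'}g(y')$.

Let $g_Q(y)=\Ent_Q(V(y|\cdot))$ and $\ell=2+\log(N/\zeta)$. Lemma \ref{le:entvar} and the inequalities $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$ give, for $Q\in{\cal N}$,
$$\frac14\sum_{x,x'}Q(x)Q(x')t_{xx'}(y)\le g_Q(y)\le\frac\ell2\sum_{x,x'}Q(x)Q(x')t_{xx'}(y).$$
It follows that $g_Q(y)\le2\ell N^2\omega(y)I(Q,V)$.

Draw $y_1,\ldots,y_M$ independently from $\omega$. Put $f_i(x)=V(y_i|x)/(M\omega(y_i))$ and $b(x)=\sum_if_i(x)$. By Hoeffding's inequality and the union bound, some $M=O(\ell^2N^4\delta^{-2}\log(N|{\cal N}|/\xi))$ ensures that, with probability at least $1-\xi/2$,
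$$|b(x)-1|\le\delta,\qquad|b(x)-b(x')|\le\delta\|V_x-V_{x'}\|_1,\qquad\Big|\sum_i\Ent_Q(f_i)-I(Q,V)\Big|\le\delta I(Q,V)$$
for all $x,x'$ and all $Q\in{\cal N}$. The draws can be made with fair coins by rejection sampling, with a further failure probability $\xi/2$. If sampling fails, or the first of these conditions is violated, return a constant channel.

Otherwise, let $\tilde V$ have the columns $(1-2\delta)f_i$, $1\le i\le M$, together with $f_0=1-(1-2\delta)b$. Since $f_0\ge\delta$, this is a channel. The extra column contributes
$$0\le\Ent_Q(f_0)\le\frac{\Var_Q(f_0)}{\E_Qf_0}\le\frac\delta2\sum_{x,x'}Q(x)Q(x')\|V_x-V_{x'}\|_1^2\le4\delta I(Q,V),$$
where the last step uses the triangle inequality through $QV$ and Pinsker's inequality. Thus $I(Q,\tilde V)=(1+O(\delta))I(Q,V)$ on ${\cal N}$. Finally, round $\tilde V$ to a channel whose entries have $O(\log(M/\xi))$ bits. This changes every mutual information by at most $\xi$. \epf

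\section{Proof of Lemma \ref{le:tight}}
\label{sec:tight}

Write $Tg(y)=\E[g(X)|Y=y]$, and $\phi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. Since $\phi''(u)=1/(1+u)$, the function $\phi$ is convex, $\phi(u)\ge\phi(|u|)$, and $\phi(u)/u$ increases for $u>0$. Further, $\phi(u)\ge u^2/3$ for $|u|\le1$, $\phi(u)\le u^2/2$ for $u\ge0$, and $\phi(u)=(1+O(\eps))u^2/2$ for $|u|\le\eps$.

\begin{lemma}
\label{le:psi}
Let $M\ge1$, and define $\psi:[-1,\infty)\to[0,\infty)$ by $\phi(\psi(u))=M\phi(u)$. Then $\psi$ is convex.
\end{lemma}

\pf The function
$$\chi(u)=\frac{\phi(u)\phi''(u)}{\phi'(u)^2}=\int_0^1(1-t)(1+u)^{-t}\,dt$$
is decreasing. For $u>-1$, $u\ne0$, differentiating the defining relation twice gives
$$\phi'(\psi(u))\,\psi''(u)=\frac{M\phi'(u)^2}{\phi(u)}\left[\chi(u)-\chi(\psi(u))\right].$$
This is nonnegative because $\psi(u)\ge u$. So $\psi$ is convex on each side of $0$. It is continuous and has its minimum at $0$, and hence it is convex throughout. \epf

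\pf[ of Lemma \ref{le:tight}] Since $s^*\le1$, assume $\lambda\le1$. For $g\ge-1$ with $\E g>-1$, apply the hypothesis to the normalization of $(1+g)p$. This gives
\begin{equation}
\label{eq:defect}
\E\phi(Tg)\le\lambda\E\phi(g)+\phi(\E g)+\beta(1+\E g).
\end{equation}
Let $Q=(1+u)p\ne p$, so that $\E u=0$, $D(QW\|pW)=\E\phi(Tu)$, and $d:=D(Q\|p)=\E\phi(u)$. We must show that $\E\phi(Tu)\le(\lambda+O(\eps))d$. This is immediate if $d\ge\beta/\eps$, so assume $d<\beta/\eps$.

For some $1\le j\le\eps^{-2}$, with $\alpha=\eps^{-j}\sqrt d$, the band $\eps\alpha<|u|\le\alpha$ contributes at most $\eps^2d$ to $\E\phi(u)$. By the choice of $\beta$,
\begin{equation}
\label{eq:scales}
\alpha\le\eps^3,\qquad d/\alpha^2\le\eps^2,\qquad\beta\alpha^2\le\eps^7d.
\end{equation}
Write $u=u_1+u_2+u_3$, where the three terms are the restrictions of $u$ to the points below, in and above this band. Put $v=u_1+u_2$. Then
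$$\E\phi(v)+\E\phi(u_3)=d,\qquad\E u_2^2\le3\eps^2d,\qquad|\E v|\le\E|u_3|\le3d/\alpha.$$
We amplify $v$ and $u_3$ separately, so that the defect $\beta$ becomes negligible.

First apply (\ref{eq:defect}) to $g=\eps v/\alpha$. All arguments of $\phi$ lie in $[-\eps,\eps]$, where $\phi$ is nearly quadratic. Multiplying by $\alpha^2/\eps^2$ and using (\ref{eq:scales}), we obtain
\begin{equation}
\label{eq:small}
\E\phi(Tv)\le(1+O(\eps))\left[\lambda\E\phi(v)+\frac{(\E v)^2}2+\frac{2\beta\alpha^2}{\eps^2}\right]\le\lambda\E\phi(v)+O(\eps)d.
\end{equation}

Next apply (\ref{eq:defect}) to $g=\psi(u_3)$, with $M=\alpha^{-2}$. Wherever $g\ne0$, we have $\phi(g)\ge1/3$, and hence $g\le3\phi(g)$. So $\E g\le3d/\alpha^2\le1$. By Lemma \ref{le:psi} and Jensen's inequality, $Tg\ge\psi(Tu_3)\ge0$, and therefore $\phi(Tg)\ge\phi(Tu_3)/\alpha^2$. Thus
\begin{equation}
\label{eq:big}
\E\phi(Tu_3)\le\lambda\E\phi(u_3)+\alpha^2\left[\frac{(\E g)^2}2+2\beta\right]\le\lambda\E\phi(u_3)+O(\eps)d.
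\end{equation}

It remains to recombine the parts. If $|a|\le\eps^3$, $b\ge-1$ and $a+b\ge-1$, then
\begin{equation}
\label{eq:recomb}
\phi(a+b)\le\phi(a)+(1+O(\eps))\phi(b)+4|a||b|.
\end{equation}
Indeed, for $b\ge-1/2$, the difference $\phi(a+b)-\phi(a)-\phi(b)$ equals $\int_0^a\!\int_0^b\phi''(s+t)\,dt\,ds$, whose integrand is at most $4$. For $b<-1/2$, we have $\phi(b)\ge1/12$, while $\phi(a+b)-\phi(b)\le|a|\log(e/|a|)=O(\eps)$.

Take $a=Tv$ and $b=Tu_3$, noting that $\E\phi(b)\le d$. The cross term has two parts. The first is $\E|Tu_1||b|\le\eps\alpha\,\E|u_3|\le3\eps d$. For the second, Young's inequality gives $s|b|\le\phi(|b|)+e^s-1-s\le\phi(b)+s^2$ for $0\le s\le1$. With $s=|Tu_2|/\eps$, this yields
$$\E|Tu_2||b|\le\eps\,\E\phi(b)+\E u_2^2/\eps\le4\eps d.$$
Taking expectations in (\ref{eq:recomb}), and substituting (\ref{eq:small}) and (\ref{eq:big}), we obtain $\E\phi(Tu)\le(\lambda+O(\eps))d$. \epf

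\end{document}
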